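# The Cost of Missed Plays for Equilibrium Selection in Potential Games with Noisy Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leslie and Marden showed that players who see only their own noisy rewards can select the potential maximisers of a finite potential game, by averaging over blocks of plays that they all count in the same way. We determine how rarely such players can be away from the maximisers, and how this depends on the common count. Suppose that each of $n\ge2$ players misses each play independently, keeping her action and not noticing the play. We ask for a payoff-based rule under which, almost surely in every finite potential game with finite-variance noise, only $O(r(T))$ of the first $T$ plays fail to maximise the potential. For non-decreasing unbounded $r$ with $r(2T)=O(r(T))$, such a rule exists if and only if $\sum_j r(2^j)^n2^{-\gamma(n-1)j}$ diverges. Here $\gamma=0$ if no plays are missed, $\gamma=1/2$ if they are missed with a known positive probability, and $\gamma=1$ if the probabilities are known only to lie in an interval. The lower bound allows unlimited memory and comes from games in which the players do not interact. The matching rule is an intermittent form of sampled log-linear learning.**

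## I. Introduction

When a distributed optimisation problem is encoded as a potential game [13], the designer wants play to concentrate on the maximisers of the potential. Log-linear learning (LLL) [2] achieves this, and has an implementation in which each player sees only her own payoffs [12]. Leslie and Marden [10] extended that implementation to rewards with finite-variance noise. Their players average rewards over long blocks, and only potential maximisers are stochastically stable. Later work reduced the block length for light-tailed noise and treated decreasing temperatures, with a base station choosing who revises [1]. Finite-time guarantees for LLL and some perturbations of it are given in [11].

Call a play a *mistake* if it does not maximise the potential. At a fixed temperature, the algorithm of [10] makes mistakes on a small positive fraction of plays. A single player can do much better, since her number of mistakes can be made to grow arbitrarily slowly almost surely [6]. Teams with common expected rewards can obtain nearly logarithmic regret by exploring on an agreed schedule [5]. It is natural to ask how far the result of [10] can be improved in this direction.

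The answer depends on an assumption that enters with the blocks. To agree on where a block begins, the players must all count plays in the same way. This fails if a player occasionally misses a play without noticing. Convergence to equilibrium is known to survive various forms of asynchrony [14], [15], but those results do not say what asynchrony must cost.

In this paper we find that cost exactly for independently missed plays, when the guarantee must hold almost surely in every finite potential game. With no missed plays, the number of mistakes can grow arbitrarily slowly. If plays are missed with a known positive probability, however small, the critical growth rate is $T^{(n-1)/(2n)}$. If the probabilities are known only to lie in an interval, however short, it is $T^{(n-1)/n}$. A series test settles the borderline cases. We know of no earlier polynomial lower bound on the mistakes in a fixed potential game that applies to rules with unrestricted memory.

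The reason for the lower bound is that players who do not affect one another cannot compare their counts. They must nevertheless experiment together infinitely often, because finitely many noisy observations cannot exclude a valuable joint deviation. The underlying coincidence count comes from radio synchronisation, where two devices with clock offset at most $d$ need $\Theta(\sqrt d)$ waking slots to meet; see [3] and the birthday protocols discussed there. We combine it with a change-of-instance argument in the style of [9], using rare large rewards as in [4]. A cost of asynchrony for a restricted class of single-player bandit algorithms appears in [8].

For the upper bound, a meeting does not let the players exchange messages, or even tell them that they have met. We show that they can still use it to reach a maximiser, while spending very little on the attempts that fail.

## II. Problem statement and algorithm

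There are $n\ge2$ players, with finite action sets $\mathcal A_i$ and utilities $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. The game has a potential $\phi$, meaning that

$$U_i(a_i',a_{-i})-U_i(a)=\phi(a_i',a_{-i})-\phi(a)$$

for all $i$, $a$ and $a_i'$. It is played at times $t=1,2,\dots$, and $a(t)$ is the joint action at play $t$.

*Assumption (Noisy rewards):* At joint action $a$, player $i$ receives $U_i(a)+\xi_i$. The noise $\xi_i$ is drawn independently each time, from a law that depends only on $(i,a)$ and has mean zero and finite variance.

*Assumption (Missed plays):* At each play, player $i$ is *present* with probability $\lambda_i$, independently of everything else. If present, she chooses an action and observes her reward; we call this a *step* of player $i$. If absent, her last action (initially, an action of her choice) stays in force. She then observes nothing, not even that a play took place.

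Let $C_i(t)$ be the number of steps of player $i$ in the first $t$ plays. The players know a set $\Lambda$ containing every $\lambda_i$. We write $\lambda_-=\min\Lambda$ and consider three cases.

| Case | $\Lambda$ | $\gamma$ |
|---|---|---|
| No missed plays, as in [10] | $\{1\}$ | $0$ |
| Known probability | $\{\lambda\}$, with $0<\lambda<1$ | $1/2$ |
| Uncertain probabilities | $[\lambda_-,\lambda_+]$, with $0<\lambda_-<\lambda_+\le1$ | $1$ |

A *rule* specifies each player's action as a randomised function of her own earlier actions and rewards. Let

$$M(T)=\#\{t\le T: a(t)\notin\operatorname{argmax}\phi\}.$$

A *rate* is a non-decreasing unbounded function $r:[1,\infty)\to[1,\infty)$ with $r(2T)=O(r(T))$. It is *attainable* if some rule gives $M(T)=O(r(T))$ almost surely, in every $n$-player potential game with noisy rewards and for every $(\lambda_i)\in\Lambda^n$. The implied constant may depend on the game, the $\lambda_i$ and the realisation.

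*Theorem:* In each of the three cases, a rate $r$ is attainable if and only if

$$\sum_{j\ge1}\frac{r(2^j)^n}{2^{\gamma(n-1)j}}=\infty. \tag{1}$$

Thus every rate is attainable when $\gamma=0$. When $\gamma>0$, a rate equal to $T^{\gamma(1-1/n)}(\log T)^{-c}$ for large $T$ is attainable exactly when $c\le1/n$. Necessity is proved in Section III and sufficiency in Section IV.

Sufficiency uses Algorithm 1. A player usually *rests* at a default action. Occasionally a private alarm starts a *search*, during which she runs the sampled comparisons of [10] by her own count. She gives up quickly if the search favours her default, and changes the default only after a long search. The alarm probabilities $q(s)$ and the slowly increasing *levels* $k(s)$ are constructed in Lemma 1. We write $\sigma(x)=1/(1+e^{-x})$.

---

**Algorithm 1** Intermittent sampled log-linear learning (player $i$)

Draw $\zeta_i(y)$, $y\in\mathcal A_i$, independently and uniformly from $[0,1]$. Start at rest with any default $d_i$, and with initial and working action $w_i=d_i$. On step $s$, put $k=k(s)$ and do the following in order.

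1. **Review.** Suppose a search is running and has lasted exactly $\ell h$ steps, for an integer $\ell\ge1$. Let $x$ be an action played most often in it. If $x=d_i$ or $\ell=L$, then *retire*: set $d_i=w_i=x$, drop any unfinished test, and rest.
2. **Alarm.** With probability $q(s)$, begin a search with $h=k^4$ and $L=1+\lfloor\log_2s\rfloor$. This replaces any running search, but does not affect $w_i$ or a test in progress.
3. **Experiment.** If searching and not in a test, begin a test with probability $k^{-3}$. Give it a uniformly random trial action $y\in\mathcal A_i$, sample size $N=k^2$ and inverse temperature $\beta=\sqrt{\log k}$.
4. **Play.** Outside a test, play $w_i$. A test occupies $2N$ steps, playing $w_i$ on the first $N$ and $y$ on the rest. After its last step, let $\hat\Delta$ be the second average reward minus the first, and replace $w_i$ by $y$ with probability
$$\sigma\big(\beta\hat\Delta+\sqrt\beta\,[\zeta_i(y)-\zeta_i(w_i)]\big).$$

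---

The numbers $\zeta_i$ serve only to break ties between maximisers.

## III. Too few mistakes leave too few joint experiments

In this section a rule may also use the players' identities, the number of players and a shared random seed.

Say that a game $G$ *splits into $\kappa$ groups* if the players can be partitioned into $\kappa$ groups with two properties. First, each player's reward law depends only on the joint action $a_g$ of her own group $g$. The potential then has the form $\sum_g\phi_g(a_g)$. Second, no $\phi_g$ is constant.

For such a game, fix a joint action $\bar a$ such that no $\bar a_g$ maximises $\phi_g$, and a number $\Pi>\max\phi-\min\phi$. For $0<\varepsilon<1$, define $G^\varepsilon$ by adding a prize. Whenever $\bar a$ is played, each player independently receives an extra $\Pi/\varepsilon$ with probability $\varepsilon$. The game $G^\varepsilon$ has finite-variance noise and potential $\phi+\Pi\mathbf 1_{\{\bar a\}}$, whose unique maximiser is $\bar a$.

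*Proposition 1:* Let $G$ split into $\kappa\ge2$ groups, fix any rule, and suppose that either

- (a) $\lambda_1,\dots,\lambda_n\in(0,1)$ are fixed, the rule may depend on them, and $\gamma=1/2$; or
- (b) each group is a single player, $\Lambda$ is an interval, and $\gamma=1$.

Let $r$ be a rate with $\sum_jr(2^j)^\kappa2^{-\gamma(\kappa-1)j}<\infty$. Let $p$ be the probability that $M(T)=O(r(T))$ in $G$, and $p_\varepsilon$ the probability that $\bar a$ is played only finitely often in $G^\varepsilon$. Then $\liminf_{\varepsilon\to0}p_\varepsilon\ge p$, and if $p>0$ then $p_\varepsilon>0$ for every $\varepsilon$. In case (b) these conclusions hold for Lebesgue-almost every $(\lambda_i)\in\Lambda^n$.

*Proof:* Call a play a step of group $g$ if some member is present, and let $\bar C_g(t)$ count these steps. The counters are independent binomial processes with success probabilities $\mu_g=1-\prod_{i\in g}(1-\lambda_i)$. The sets of members present at successive steps of $g$ are i.i.d. and independent of the counters. Index the group's noise variables by its steps.

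In $G$, a player sees nothing between steps of her group, and her rewards do not depend on other groups. So the group's joint action $\alpha_g(s)$ after $s$ steps is a function of these sets, the noise and the rule's random numbers. Therefore

$$a_g(t)=\alpha_g(\bar C_g(t)),$$

where the family $\alpha=(\alpha_g)$ is independent of the counters.

In case (b), draw the $\lambda_i$ independently and uniformly from $\Lambda$. The law of $\alpha$ does not involve them. Hence the counters remain independent of $\alpha$ and of one another.

In both cases there is a constant $c$ such that, for all $g$ and $s$,

$$\mathbb P(\bar C_g(t)=s)\le ct^{-\gamma}\quad(t\ge1),\qquad \sum_{t\ge1}\mathbb P(\bar C_g(t)=s)\le c. \tag{2}$$

The second bound holds because a counter keeps each value for at most $1/\mu_g$ plays on average. In case (a), the first is the usual bound on binomial probabilities. In case (b), it follows from $\int_0^1\binom ts x^s(1-x)^{t-s}\,dx=1/(t+1)$.

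Let $S_g=\{s\ge0:\alpha_g(s)=\bar a_g\}$, and let $E$ be the event that $|S_g\cap[0,s]|=O(r(s))$ for every $g$. This event is determined by $\alpha$. Almost surely, for all large $s$, the $s$th step of group $g$ occurs by play $2s/\mu_g$. Every step in $S_g$ is a mistake, so $|S_g\cap[0,s]|\le1+M(2s/\mu_g)$ for large $s$. Thus $M(T)=O(r(T))$ implies $E$, up to a null set.

Let $K$ be the total number of plays of $\bar a$ in $G$. On each range $2^j\le t<2^{j+1}$, apply the second bound in (2) to one group and the first to all the others. This gives

$$\mathbb E[K\mid\alpha]=\sum_{t}\prod_g\mathbb P(\bar C_g(t)\in S_g\mid\alpha)\le c^\kappa\sum_{j\ge0}2^{-\gamma(\kappa-1)j}\prod_g\big|S_g\cap[0,2^{j+1}]\big|.$$

The right side is finite on $E$. So, almost surely, $M(T)=O(r(T))$ implies $K<\infty$. In case (b), Fubini's theorem gives the same implication for almost every fixed $(\lambda_i)$. Hence $\mathbb P(K<\infty)\ge p$.

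Finally, run $G$ and $G^\varepsilon$ with the same presence variables, noise and random numbers, and with independent coins for the prizes. The runs coincide until a prize is paid. Therefore

$$p_\varepsilon\ge\mathbb E\big[(1-\varepsilon)^{nK}\mathbf 1_{\{K<\infty\}}\big],$$

and both conclusions follow. ∎

To deduce necessity in the Theorem, take actions $\{0,1\}$ and deterministic rewards $U_i(a)=1-a_i$, with $\bar a=(1,\dots,1)$. Each player has a private task worth 1, or may join a project that needs everyone. The project is worthless in $G$ and valuable in $G^\varepsilon$, and $G$ splits into $n$ groups.

Suppose the series in (1) converges, so that $r(T)=o(T)$. A rule with $M(T)=O(r(T))$ almost surely in $G$ then has $M(T)=T-O(1)$ with positive probability in $G^{1/2}$, for some $(\lambda_i)\in\Lambda^n$. So $r$ is not attainable, even if the players know that the game is one of these two, both of which have bounded rewards.

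Letting $\varepsilon\to0$ shows that no rule achieves such a rate in all games with any fixed probability above $1/2$. The bound also limits expectations. If $\mathbb EM(T)=O(T^\rho)$, then Markov's inequality and the Borel–Cantelli lemma at the times $2^j$ give $M(T)=O(T^{\rho'})$ almost surely for every $\rho'>\rho$. Hence no rule has $\mathbb EM(T)=O(T^\rho)$ in every instance with $\rho<\gamma(1-1/n)$.

## IV. Intermittent LLL attains every remaining rate

Fix $r$ and $\Lambda$, and call $n\ge2$ *admissible* if (1) holds.

*Proposition 2:* There are schedules $q$ and $k$, depending only on $r$ and $\Lambda$, with the following property. For every admissible $n$, every $n$-player potential game with noisy rewards and every $(\lambda_i)\in\Lambda^n$, Algorithm 1 gives $M(T)=O(r(T))$ almost surely.

In particular, the players need not know $n$, the range of the utilities or the variances. We first construct the schedules, then analyse a single search, and finally count mistakes. The zero–one laws and strong laws used below can be found in [7].

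*Lemma 1:* There are a function $q:\mathbb N\to[0,1]$ and a non-decreasing unbounded function $k:\mathbb N\to\{2,3,\dots\}$ such that, with $Q(s)=\sum_{u\le s}q(u)$:

- (S1) for every admissible $n$ and $(\lambda_i)\in\Lambda^n$, almost surely $\sum_t\prod_iq(C_i(t-1)+1)=\infty$;
- (S2) for each $c>0$, $Q(s+c\log^2s)-Q(s)\to0$ as $s\to\infty$ through values with $q(s)>0$;
- (S3) $k(s^2)\le k(s)+1$, $\;k(s)^4=O(\log s)$ and $k(s)^4Q(s)=O(r(s))$.

*Proof:* Put $r_j=r(2^j)$ and $D_j=2^{\gamma j}$. We first find $q_j\in[0,1]$, $j\ge1$, with

$$\sum_jq_j^nD_j=\infty\ \text{ for all admissible }n,\qquad\sum_{j\le J}q_jD_j=o(r_J). \tag{3}$$

If $\gamma=0$, take the indicator of a sufficiently sparse infinite set. If $\gamma>0$, let

$$p_j=\min\{(r_j-r_{j-1})/D_j,\ j^{-3}\}.$$

We claim that $\sum_jp_j^nD_j=\infty$ for admissible $n$. This is clear if $p_j=j^{-3}$ infinitely often. Otherwise $p_j^nD_j=u_j^n$ for large $j$, where $u_j=(r_j-r_{j-1})\theta^{-j}$ and $\theta=2^{\gamma(1-1/n)}>1$. Now

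$$r_J\theta^{-J}=r_0\theta^{-J}+\sum_{j=1}^Ju_j\theta^{-(J-j)}.$$

Convolution with a summable sequence preserves $\ell^n$. So $(u_j)\in\ell^n$ would give $(r_J\theta^{-J})\in\ell^n$, contradicting (1). This proves the claim.

Cut the indices into consecutive non-empty finite intervals, so that the $m$th contributes at least $m^n$ to $\sum_jp_j^nD_j$ for each admissible $n\le m$. Set $q_j=p_j/m$ on the $m$th interval. The first part of (3) follows at once. The second holds because $q_jD_j\le(r_j-r_{j-1})/m$ and $r_J\to\infty$.

Define windows of positive integers by

$$W_j=\begin{cases}\{2^j\},&\gamma=0,\\ \{s:|s-\lambda2^j|\le3\cdot2^{j/2}\},&\gamma=1/2,\\ \{s:\lambda_-2^{j-1}\le s\le2^{j+1}\},&\gamma=1.\end{cases}$$

Let $q(s)=\max\{q_j:s\in W_j\}$, with $q(s)=0$ outside the windows. We have $|W_j|=O(D_j)$, and the elements of $W_j$ are of order $2^j$. So (3) gives $Q(s)=o(r(s))$. Property (S2) holds for $\gamma=0$ because $q$ is supported on powers of 2, and for $\gamma>0$ because $q(s)=O((\log s)^{-3})$.

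Choose $s_3<s_4<\cdots$ with $s_{m+1}>s_m^2$, such that $m^4\le\log s$ and $m^4Q(s)\le r(s)$ for all $s\ge s_m$. Put $k(s)=m$ on $[s_m,s_{m+1})$ and $k(s)=2$ below $s_3$. This gives (S3).

For (S1), let $E_j$ be the event that $C_i(t-1)+1\in W_j$ for all $i$ and all $t\in[2^j,2^j+D_j)$. The sum in (S1) is at least $\sum_jq_j^nD_j\mathbf 1_{E_j}$. If $\gamma$ is 0 or 1, then almost surely $E_j$ holds for all large $j$, and (3) finishes the proof.

If $\gamma=1/2$, then $E_j$ holds whenever every $C_i(2^j-1)$ is within $2^{j/2}$ of its mean. Chebyshev's inequality gives $\mathbb P(E_j)\ge(3/4)^n$. The ratios

$$\sum_{j\le J}q_j^nD_j\mathbf 1_{E_j}\Big/\sum_{j\le J}q_j^nD_j$$

lie in $[0,1]$ and have mean at least $(3/4)^n$, so they do not tend to zero almost surely. Thus the sum in (S1) diverges with positive probability. Its divergence is unaffected by permuting finitely many of the i.i.d. presence vectors. By the Hewitt–Savage law, it has probability one. ∎

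From now on fix the game and the $\lambda_i$, and condition on the $\zeta_i$. Constants and rates of convergence may depend on all of these. Almost surely, a unique $a^*\in\operatorname{argmax}\phi$ maximises $\sum_i\zeta_i(a_i)$ over $\operatorname{argmax}\phi$. Define

$$\psi_k(a)=(\log k)^{1/2}\phi(a)+(\log k)^{1/4}\sum_i\zeta_i(a_i).$$

Then $\psi_k(a^*)-\psi_k(a)\to\infty$ as $k\to\infty$, for every $a\ne a^*$.

A player's status at a play, resting or searching, is her status after lines 1 and 2 of her latest step. A resting player always has her default in force. She *wakes* when an alarm finds her at rest. Call a play *aligned* if every resting player $i$ has $d_i=a_i^*$. At an aligned play, the searching players can reach $a^*$ without help, whoever they are. This is why they need not know who else is searching.

Let $\mathcal F_t$ be the history up to the end of play $t$, and let $\Omega_t$ be the event that $C_i(t)\ge\lambda_-t/2$ for all $i$. Almost surely $\Omega_t$ holds for all large $t$. In the next two lemmas $t$ is large, $k=k(t)$ and $H=\lceil k^{7/2}\rceil$. On $\Omega_t$, all counters lie in $[\sqrt t,t^2]$ during plays $t,\dots,3t$. By (S3), all levels then lie in $\{k-1,k,k+1\}$. We will also use the Chernoff bound

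$$\mathbb P\big(\text{player $i$ has fewer than $x$ steps in $\lceil4x/\lambda_-\rceil$ given plays}\big)\le e^{-x}. \tag{4}$$

A *cell* is a set of plays $u+1,\dots,u+H$ with $t\le u\le2t$. It is *calm* if play $u$ is aligned and nobody wakes or retires in the cell. Put $\eta=\lambda_-/40$. A cell is *bad* if it is calm and more than $\eta H$ of its plays differ from $a^*$.

*Lemma 2:* There are numbers $\delta_t\to0$ such that, on $\Omega_t$, every cell satisfies $\mathbb P(\text{bad}\mid\mathcal F_u)\le\delta_t$.

*Proof:* We may assume that play $u$ is aligned and that the set $S$ of players searching at $u$ is non-empty. For each $i\in S$ and each play $v$ of the cell, draw in advance the variables that a test begun by $i$ at $v$ would use. These are:

- a uniform variable $Y_{iv}\in[0,1]$, compared with the probability in line 3;
- a trial action $y_{iv}$;
- a uniform variable $Z_{iv}\in[0,1]$, compared with the probability in line 4;
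- a noise variable for each step of the test and each joint action.

Call $(i,v)$ a *mark* if $i$ is present at $v$ and $Y_{iv}\le(k-1)^{-3}$. In a calm cell, tests can begin only at marks. The expected number of marks is $O(k^{1/2})$. Put $B=\lceil12(k+1)^2/\lambda_-\rceil$. We exclude four events, each of conditional probability $o(1)$.

(i) For some $u\le v\le u+H$, some player has fewer than $3(k+1)^2$ steps in plays $v+1,\dots,v+B$. By (4), this has probability at most $n(H+1)e^{-3(k+1)^2}$.

(ii) There are more than $k^{3/4}$ marks, or a mark in the first $B$ plays, or two marks at most $B$ plays apart. This has probability $O(k^{-1/4}+Bk^{-3}+HBk^{-6})$.

(iii) Some mark has $Y_{iv}>(k+1)^{-3}$. This has probability $O(Hk^{-4})$.

(iv) For some mark $(i,v)$, level $k'\in\{k-1,k,k+1\}$ and $a\in\mathcal A$, the variable $Z_{iv}$ lies between the following two numbers. One is $\sigma(\psi_k(y_{iv},a_{-i})-\psi_k(a))$. The other is the probability that line 4 would compute if this test were run at level $k'$, from $w_i=a_i$, against fixed $a_{-i}$.

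To bound (iv), note that in such a test $\hat\Delta$ has mean $\phi(y_{iv},a_{-i})-\phi(a)$ and standard deviation $O(1/k)$. Replacing $k'$ by $k$ changes $\beta$ and $\sqrt\beta$ by $O(1/k)$. Since $\sigma$ is Lipschitz, the two numbers differ by $O(\sqrt{\log k}/k)$ in expectation. Summing over marks, levels and joint actions gives probability $O(\sqrt{(\log k)/k})$.

Now define a Markov chain $X$ on $\{a:a_j=a_j^*\text{ for }j\notin S\}$. It starts at time $u+B$ from the working actions of the players in $S$. At a later play $v$ with exactly one mark $(i,v)$, it moves from $a$ to $(y_{iv},a_{-i})$ if

$$Z_{iv}\le\sigma\big(\psi_k(y_{iv},a_{-i})-\psi_k(a)\big).$$

Otherwise it stays where it is.

Suppose the cell is calm and (i)–(iv) do not occur. By play $u+B$, all earlier tests have finished and every player has played her working action. Each mark then starts a test, during which the others hold their actions fixed. Unless the cell ends first, the tester makes the same decision as $X$, and plays the resulting action within $B$ plays of the mark. By induction over the marks, $a(v)=X_v$ on all but $(B+1)(k^{3/4}+1)=o(H)$ plays of the cell.

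It remains to show that $X$ spends $o(H)$ plays away from $a^*$ in expectation. Its probability of moving from $a$ to $a'$, where these differ only in coordinate $i$, is

$$\nu_i\,|\mathcal A_i|^{-1}\sigma\big(\psi_k(a')-\psi_k(a)\big),$$

where $\nu_i=\Theta(k^{-3})$ does not depend on the state. Since $|\psi_k|=O(\sqrt{\log k})$, the last factor is at least $k^{-o(1)}$. From any state, $X$ therefore reaches $a^*$ within $n$ singly marked plays with probability at least $k^{-o(1)}$. Its expected time to reach $a^*$ is at most $k^{3+o(1)}=o(H)$.

Since $\sigma(x)/\sigma(-x)=e^x$, the chain is reversible with respect to $e^{\psi_k}$. So its $m$-step transition probabilities satisfy

$$P^m(a^*,a)\le e^{\psi_k(a)-\psi_k(a^*)}=o(1)$$

for $a\ne a^*$, uniformly in $m$. The expected time away from $a^*$ after first reaching it is thus also $o(H)$. Markov's inequality completes the proof. ∎

Suppose player $i$ begins a search at play $t$, with parameters $h$ and $L$. For $1\le\ell\le L$, let $F_{it\ell}$ be the event that all of the following hold:

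- the search lasts at least $\ell h$ steps;
- every play from $t$ up to the $\ell h$th of these steps is aligned;
- she plays $a_i^*$ on at most half of these $\ell h$ steps.

*Lemma 3:* For all large $t$, on the event that $\Omega_t$ holds and player $i$ begins a search at $t$,

$$\mathbb P(F_{it\ell}\mid\mathcal F_t)\le2e^{-\ell\sqrt{k(t)}}\qquad(1\le\ell\le L).$$

*Proof:* Consider the $m=\lceil4\ell h/(\lambda_-H)\rceil$ consecutive cells following play $t$. We have $h=(1+o(1))k^4$ and $Lh=O(\log^2t)$. So for large $t$,

$$m\ge\ell\sqrt k,\qquad mH\le5\ell h/\lambda_-\le t.$$

By (4), player $i$ has at least $\ell h$ steps in these cells, except with probability $e^{-\ell h}$. By Lemma 2 and successive conditioning, fewer than $\eta m$ of the cells are bad, except with probability $2^m\delta_t^{\eta m}\le e^{-m}$. We show that $F_{it\ell}$ is impossible when both statements hold.

A player who wakes in these cells cannot retire in fewer than $(k-1)^4$ plays. Hence only $O(\ell)$ cells contain a waking or a retirement. Any other cell containing an aligned play is calm. The number of aligned plays among $t,\dots,t+mH$ that differ from $a^*$ is therefore at most

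$$1+O(\ell H)+2\eta mH\le\ell h/4+o(\ell h)<\ell h/2.$$

The event $F_{it\ell}$ requires at least $\ell h/2$ such plays. ∎

*Proof of Proposition 2:* We will repeatedly use one observation. Suppose all plays of a search begun by $i$ at $t$ have been aligned, and its $\ell$th review picks $x\ne a_i^*$. Since $x$ is a most frequent action, $F_{it\ell}$ has occurred.

*All players begin a search together infinitely often.* Given $\mathcal F_{t-1}$, this happens at play $t$ with probability $\prod_i\lambda_iq(C_i(t-1)+1)$. By (S1), these conditional probabilities have an infinite sum almost surely. The conditional Borel–Cantelli lemma gives the claim.

*All players rest at $a^*$ infinitely often.* Suppose $\Omega_t$ holds and all players begin a search at $t$. Let $z=O(\log^2t)$ be an upper bound on their values of $Lh$, and consider the next $\lceil4z/\lambda_-\rceil$ plays. With conditional probability $1-o(1)$, three things hold. Every player takes at least $z$ steps in these plays, by (4). No alarm rings in them, by (S2). No event $F_{it\ell}$ occurs, by Lemma 3.

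In that case everyone retires during these plays. If anyone retired with $d_i\ne a_i^*$, all plays from $t$ until just before the first such retirement would be aligned. The observation would then give some $F_{it\ell}$. So everyone retires with $d_i=a_i^*$.

For fixed $t'$, let $A$ be the event that all players rest at $a^*$ at some play after $t'$. We have shown that, almost surely, $\mathbb P(A\mid\mathcal F_t)\ge1/2$ for infinitely many $t$. By Lévy's zero–one law, $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$. Thus $\mathbb P(A)=1$ for every $t'$.

*The defaults eventually stay at $a^*$.* On $\Omega_t$, a search begun at $t$ has $L\ge\log_2(\lambda_-t/2)$. Since $k(t)\to\infty$, the bounds of Lemma 3 for $\ell=L$ are summable in $t$. Almost surely, therefore, only finitely many events $F_{itL}$ occur.

Choose a play $t_0$ at which all players rest at $a^*$, late enough that Lemma 3 applies to every later search and no later search has $F_{itL}$. A default can change only at an $L$th review. By the observation, the first change after $t_0$ would imply some $F_{itL}$. So the defaults never change again, and all plays after $t_0$ are aligned.

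*Searching takes $O(r(T))$ plays.* Fix $i$, and let $t_1<t_2<\cdots$ be the plays at which her alarm rings. Let $R_m$ be the number of $\ell$ for which $F_{it_m\ell}$ occurs, with $R_m=0$ if Lemma 3 does not apply at $t_m$. Then $R_m$ is $\mathcal F_{t_{m+1}}$-measurable, and

$$\mathbb E[R_m^2\mid\mathcal F_{t_m}]\le\sum_{\ell\ge1}2\ell^2e^{-\ell}<\infty.$$

The strong law for martingale differences with bounded variances gives $R_1+\dots+R_m=O(m)$ almost surely.

After $t_0$, a search survives its $\ell$th review only if $F_{it_m\ell}$ occurs. It therefore lasts at most $(R_m+1)h$ steps. Up to play $T$ we have $h\le k(T)^4$. The alarms on different steps are independent and $Q(T)\to\infty$, so the number of alarms up to play $T$ is almost surely $O(Q(T))$. By (S3), player $i$ searches on $O(k(T)^4Q(T))=O(r(T))$ steps up to play $T$.

The waiting times from each of her searching steps to her next step are i.i.d. geometric variables with mean $1/\lambda_i$. By the strong law, she has searching status on $O(r(T))$ of the first $T$ plays. After $t_0$, every play at which nobody is searching equals $a^*$. Summing over the players gives $M(T)=O(r(T))$. ∎

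## V. Conclusion

We have characterised the almost sure mistake rates that a payoff-based rule can guarantee in all finite potential games with noisy rewards, when plays are missed independently. In the setting of [10], running sampled LLL only intermittently reduces the number of mistakes from a small fraction of all plays to an arbitrarily slowly growing number. That improvement depends on an exact common count. With two players, a known positive chance of missing a play raises the critical rate to $T^{1/4}$, and an interval of uncertainty about that chance raises it to $T^{1/2}$.

The result has two limitations. Proposition 2 is asymptotic and almost sure: its transient may be very long, and we have not bounded $\mathbb EM(T)$. Also, Proposition 1 locates the cost in games that split into non-interacting groups, which any rule for all potential games must handle. When players do affect one another, they may be able to compare counts through their rewards, and the best rate for an individual game of that kind remains open.
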